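# The Noise Margin of Asynchronous Stochastic Gradient Descent for Polyak–Łojasiewicz Functions: A Jump at Zero Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the worst-case long-run loss of Asynchronous Stochastic Gradient Descent (A-SGD) with additive Gaussian noise on $L$-smooth Polyak–Łojasiewicz (PL) functions. For learning rate $\eta$, noise level $\sigma$, delay bound $T\le1/(2\eta L)$, condition number $\kappa$, and dimension $k$ above an absolute constant, this loss is of order**

$$\eta\sigma^2k\left(1+\log\kappa+\kappa\,(\eta LT)^{\Theta(1/k)}\right).$$

**The upper bound holds for arbitrary adapted delays. The lower bound holds already for a constant delay, and for the discrete algorithm with any fixed staleness. Consequently, the dimension-free worst case is logarithmic in $\kappa$ at zero delay and linear in $\kappa$ at every positive delay. A delay that is exponentially small in the dimension suffices to cause the full deterioration. No such effect occurs for strongly convex functions.**

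## I. Introduction

Consider minimizing a function $f:\mathbb R^k\to\mathbb R$ with several workers that compute noisy gradients and do not wait for one another. A gradient that reaches the server was evaluated at an earlier parameter. If it is $d$ updates old and its error is Gaussian, the server performs

$$\theta_{j+1}=\theta_j-\eta\big(\nabla f(\theta_{j-d})+\sigma\xi_j\big),\qquad \xi_j\sim N(0,I_k).\tag{1}$$

With a constant learning rate, the loss does not tend to its minimum. It settles at a higher level, called the *noise margin*, which is the accuracy the method can ultimately deliver.

Dey and Gharesifard [1] model A-SGD by a stochastic differential equation (SDE) with a delayed drift. For $L$-smooth functions with PL constant $\mu$, they state the margin

$$\frac{\eta\sigma^2kL}{2\mu}+\frac{\eta^2L^2}{\mu}\big(T^2G^2+\sigma^2T\big),\tag{2}$$

where $T$ bounds the delay and $G$ is a local gradient bound. This expression suggests that the noise costs a factor $\kappa=L/\mu$, and that the delay adds a correction which is negligible when $\eta LT$ is small.

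We ask what the margin actually is, and find that the factor $\kappa$ has a different origin. *Without delay, the margin is only logarithmic in $\kappa$. In high dimension, an arbitrarily small delay makes it linear in $\kappa$.*

## II. Previous Work

A margin proportional to $\kappa$ appears in the standard analysis of SGD under the PL condition [2]. For delayed gradients, [3]–[5] prove rates in which the delay enters only through lower-order terms, and [1] reaches a similar conclusion in continuous time. The oracle lower bound of [6] shows that a factor $\kappa$ is necessary for general noise of bounded variance. Its principal construction is a probabilistic zero chain, so it does not decide the question for (1).

Without delay, the SDE is a Langevin diffusion. Logarithmic bounds on the mean loss under a Gibbs measure follow from partition-function estimates, as in [7]. The logarithmic upper bound at $T=0$ is therefore essentially known when the minimizer is unique. The PL constant is related to the low-temperature log-Sobolev constant in [8], and the large-time behavior of the diffusion under PL conditions is studied in [9]. These works concern a reversible process, and a delay destroys reversibility. In [10], the diffusion is shown to be sensitive to drift errors that are small on average. There the error is freely designed, whereas here it must be produced by the delay.

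Our proofs borrow several ideas. Lemma 2 adapts the time-averaged Fisher information estimate of [11]. Lemma 3 is a path argument in the tradition of [12], close in spirit to the restricted Cheeger constant of [13]. Directed motion generated by nonequilibrium noise is the subject of the theory of Brownian motors [14], including motors with delayed feedback [15]. Expansions of stationary laws in the step size and in the delay go back to [16] and [17].

## III. Contributions

We prove upper and lower bounds on the worst-case margin that have the same form in all parameters. They differ only in absolute constants, one of which multiplies the exponent $1/k$. The upper bound requires neither bounded gradients nor bounded sublevel sets, and the delay may depend on the trajectory. To our knowledge, it is the first bound for delayed dynamics on PL functions whose leading term is sublinear in $\kappa$.

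The lower bound uses an explicit smooth PL function on which a constant delay turns noise into steady uphill motion. The process starts at a global minimizer and is driven to a loss of order $\eta\sigma^2k\kappa$ whenever $\eta LT\ge e^{-k}$.

*Auxiliary Implications:* The case $d=0$ of (1) is ordinary SGD with Gaussian noise, that is, the unadjusted Langevin algorithm. Holding a gradient fixed for one step is itself a delay, and both bounds apply with $T=1$. Thus the long-run losses of SGD and of its usual SDE approximation can differ by a factor of order $\kappa/\log\kappa$, even when $\eta L=e^{-k}$.

## IV. Mathematical Formulation

Following [1], we study

$$d\theta(t)=-\eta\nabla f(\theta(t-\tau(t)))\,dt+\eta\sigma\,dW(t),\tag{3}$$

where $\eta,\sigma>0$ and $W$ is a $k$-dimensional Brownian motion for a filtration $(\mathcal F_t)$. A solution is a continuous adapted process with a deterministic continuous history on $[-T,0]$. For a process $Z$, write

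$$\langle Z\rangle:=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[Z_s]\,ds .$$

The noise margin is $\mathcal N:=\langle f(\theta)-f^*\rangle$, where $f^*=\inf f$.

We call a delay *regular* if either $\tau\equiv T\ge0$, or $\tau(t)=t-\lfloor t\rfloor+d$ and $T=d+1$ for an integer $d\ge0$. In the second case, (3) at integer times is exactly (1).

**Remark IV.1. (Normalization):** Measure time in units of $1/(\eta L)$, the gap $f-f^*$ in units of $\eta\sigma^2/2$, and length in units of $\sqrt{\eta\sigma^2/(2L)}$. Then (3) becomes

$$dx_t=-\nabla f(x_{t-\tau(t)})\,dt+\sqrt2\,dW_t,\tag{4}$$

with $f^*=0$, smoothness constant $1$, PL constant $1/\kappa$, and delay bound $\eta LT$. From Section VI onward we work with (4), and $T$ denotes its delay bound. After a change of time scale, a regular delay has one of the forms

$$t-\tau(t)=t-\Delta\quad(h=0),\qquad t-\tau(t)=h\lfloor t/h\rfloor-\Delta\quad(h>0,\ \Delta=dh).$$

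In both cases $T=\Delta+h$. •

## V. The Noise Margin for Polyak–Łojasiewicz Functions

Let $f\in\mathcal C^2$ be bounded below, let $0<\mu\le L$, and put $\kappa=L/\mu$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1. (PL condition):** $\frac12|\nabla f(\theta)|^2\ge\mu(f(\theta)-f^*)$ for all $\theta$.

**Assumption 2. (Smoothness):** $\nabla f$ is $L$-Lipschitz.

**Assumption 3. (Bounded delay):** $\tau$ is progressively measurable, $0\le\tau\le T$, and $\eta LT\le1/2$.

**Theorem 1. (Upper bound for all delays):** Under Assumptions 1–3, in every dimension, every solution of (3) satisfies

$$\mathcal N\le C\eta\sigma^2k\left(1+\log\kappa+\kappa(\eta LT)^{1/(6k)}\right).$$

**Theorem 2. (Lower bound for regular delays):** There is an absolute constant $k_*$ with the following property. Fix $k\ge k_*$, any $\eta,\sigma,\mu,L$, and any regular delay with $\eta LT\le1/2$. Then there is $f\in\mathcal C^\infty(\mathbb R^k)$ satisfying Assumptions 1 and 2, and minimized at the origin, such that the solution with zero history satisfies

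$$\mathcal N\ge c\,\eta\sigma^2k\left(1+\log\kappa+\kappa(\eta LT)^{C/k}\right).$$

Let $\Lambda_k(\kappa,s)$ be the supremum of $\mathcal N/(\eta\sigma^2k)$ over all admissible functions and histories, for the constant delay with $\eta LT=s$. The two theorems immediately give the following.

**Corollary 1. (Jump at zero delay):** Up to absolute constant factors,

$$\sup_k\Lambda_k(\kappa,s)\asymp\begin{cases}1+\log\kappa,&s=0,\\ \kappa,&0<s\le1/2.\end{cases}$$

The second order of magnitude is attained in every dimension $k\ge\max\{k_*,\log(1/s)\}$.

**Proposition 1. (No jump under strong convexity):** If $f$ is also $\mu$-strongly convex, then under Assumptions 1–3,

$$\mathcal N\le C\eta\sigma^2k(1+\kappa\,\eta LT).$$

**Remark V.1. (When delay is harmless):** The condition $\eta LT\le\kappa^{-6k}$ guarantees the delay-free order of the margin. Conversely, for large $\kappa$ and $k\ge k_*$, even guaranteeing $\mathcal N\le\eta\sigma^2k\sqrt\kappa$ requires $\eta LT\le\kappa^{-ck}$. The critical value of $\eta LT$ is therefore $\kappa^{-\Theta(k)}$. •

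**Remark V.2. (No polynomial correction):** For no fixed $a>0$ can the margin be bounded by a constant multiple of the delay-free margin plus $\eta\sigma^2\operatorname{poly}(k,\kappa)(\eta LT)^a$. To see this, fix a large $\kappa$, take $\eta LT=e^{-k}$, and let $k\to\infty$. •

## VI. The Worst-Case Objective Function

### VI-A Construction

Let $\nu_0$ be the standard normal density on $\mathbb R$. Choose smooth functions $\nu_1,\nu_2,q_1,q_2$ as follows.

- $\nu_1\not\equiv0$ has integral zero and compact support in $(1,2)$.
- $\nu_2$ is odd, has compact support in $\{2<|y|<3\}$, and satisfies $\int_2^3\nu_2=1$.
- $q_1\not\equiv0$ is $2\pi$-periodic and supported in $\{\cos\omega>0\}$.
- $q_2$ is a positive multiple of $\sin\omega$.

Define

$$\nu(\omega,y)=\nu_0(y)+q_1(\omega)\nu_1(y)+q_2(\omega)\nu_2(y),\qquad u=-\log(\sqrt{2\pi}\,\nu).$$

We fix $q_1,q_2$ so small that $\nu>0$ and $\frac12\le\partial_y^2u\le\frac32$. Each $\nu(\omega,\cdot)$ is a probability density, and $u=y^2/2$ unless $1<|y|<3$.

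Fix also a smooth function $\gamma$ that equals $0$ on $(-\infty,-2]$, equals $1$ on $[-1,\infty)$, and satisfies $0\le\gamma'\le2$. Let $K\ge1600$ be a large absolute integer. For $T>0$, put $\ell=\log(1/T)$, and let $n$ be an integer with $1000K\le n\le\ell$. Set

$$A=T^{-K/n},\qquad\epsilon=T^3,\qquad\delta=T^9 .$$

Then $n\log A=K\ell$ and $e^K\le A\le T^{-1/1000}$. For $w\in\mathbb R$ and $v\in\mathbb R^n$, let

$$V(w)=40\ell\big(1-\cos(w/\sqrt\ell)\big),\qquad\Gamma(v)=\gamma\!\left(\frac{\log(|v|^2/n)}{\log A}\right),\quad\Gamma(0)=0.$$

For $0<\alpha\le1$ and $x=(z,y,w,v)\in\mathbb R^{n+3}$, the objective is

$$f(x)=\frac\alpha2r^2+u(\epsilon z,y)+\frac12|v|^2+\Gamma(v)V(w),\qquad r:=w+\delta z.\tag{5}$$

### VI-B Mechanism

The term $u$ acts as a *motor*. Under a delay, the fluctuations of $y$ push $z$ forward at a speed of order $T^5$. This stretches the *spring* $\alpha r^2/2$, and the factor $\delta$ keeps the spring from stalling the motor.

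The spring could relax through $w$, but the wells of $V$ act as a *brake*. Such wells would normally violate the PL condition. Here the *gate* $\Gamma$ switches them off near $v=0$, so gradient flow removes them on its way down. The noise, however, almost never lets $v$ come that close to zero.

**Proposition 2. (The spring is loaded):** There are absolute constants $K,T_0,\alpha_0$ with the following property. Let $0<T\le T_0$, $1000K\le n\le\ell$, and $0<\alpha\le\alpha_0$. Then (5) is $A^3$-smooth and has PL constant $\alpha/(6A^3)$. For every regular delay with bound $T$, the solution of (4) with zero history satisfies

$$\langle f\rangle\ge\frac{\ell}{600\alpha}.$$

## VII. Conclusion and Future Scope

Under additive Gaussian noise, the condition number in the PL noise margin is caused by the use of outdated gradients. The dependence on the delay is a power with exponent of order $1/k$, and it becomes a jump as the dimension grows.

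We have not optimized $k_*$ or the constants in the exponent, and the exact exponent remains open. The function (5) has a line of minimizers, as over-parameterized losses may, so it does not have the bounded sublevel sets assumed in [1]. We do not know whether Theorem 2 holds under that additional restriction.

## References

[1] A. Dey and B. Gharesifard, "Convergence of asynchronous stochastic gradient descent for Polyak-Łojasiewicz functions."

[2] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *ECML PKDD*, 2016.

[3] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *Algorithmic Learning Theory*, 2020.

[4] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *Journal of Machine Learning Research*, vol. 21, 2020.

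[5] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," in *NeurIPS*, 2022.

[6] S. Masiha, N. Kiyavash, and P. Thiran, "Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions," arXiv:2606.28278, 2026.

[7] M. Raginsky, A. Rakhlin, and M. Telgarsky, "Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis," in *COLT*, 2017.

[8] S. Chewi and A. J. Stromme, "The ballistic limit of the log-Sobolev constant equals the Polyak-Łojasiewicz constant," arXiv:2411.11415, 2024.

[9] M. Fornasier, L. Sun, and R. Ward, "Large-time analysis of the Langevin dynamics for energies fulfilling Polyak-Łojasiewicz conditions," arXiv:2510.24925, 2025.

[10] D. Y. Cao, A. Y. Chen, K. Sridharan, and Y. Wu, "On the robustness of Langevin dynamics to score function error," arXiv:2603.11319, 2026.

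[11] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang, "Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo," in *COLT*, 2022.

[12] R. Holley, S. Kusuoka, and D. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *Journal of Functional Analysis*, vol. 83, 1989.

[13] Y. Zhang, P. Liang, and M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics," in *COLT*, 2017.

[14] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Physics Reports*, vol. 361, 2002.

[15] S. A. M. Loos, R. Gernert, and S. H. L. Klapp, "Delay-induced transport in a rocking ratchet under feedback control," arXiv:1403.5905, 2014.

[16] D. Talay and L. Tubaro, "Expansion of the global error for numerical schemes solving stochastic differential equations," *Stochastic Analysis and Applications*, vol. 8, 1990.

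[17] S. Guillouzic, I. L'Heureux, and A. Longtin, "Small delay approximation of stochastic delay differential equations," *Physical Review E*, vol. 59, 1999.

## Appendix I: Energy and Entropy Estimates

In Appendices I and II, $f$ is $1$-smooth with PL constant $1/\kappa$, $f^*=0$, and $T\le1/2$. Throughout the appendices, write

$$G_t=\nabla f(x_{t-\tau(t)}),\qquad e_t=\nabla f(x_t)-G_t .$$

By linear growth of the drift and Grönwall's inequality, all moments of $x_t$ are bounded on bounded time intervals.

**Lemma 1. (Energy bounds):** We have

$$\langle|G|^2\rangle\le25k,\quad\langle|e|^2\rangle\le49kT,\quad\langle|\nabla f|^2\rangle\le100k,\quad\langle f\rangle\le50k\kappa .$$

Moreover, $\mathbb Ef(x_t)=O(t)$ and $\mathbb E|x_t|^2=O(t^2)$ as $t\to\infty$.

*Proof.* Let $a^2$ and $b^2$ be the averages of $\mathbb E|G_s|^2$ and $\mathbb E|e_s|^2$ over $[0,t]$. Itô's formula gives

$$0\le\mathbb Ef(x_t)\le f(x_0)+t(k-a^2+ab).$$

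For $s\ge T$,

$$|e_s|\le\int_{s-T}^s|G_{s'}|\,ds'+\sqrt2\sup_{0\le s'\le T}|W_s-W_{s-s'}| .$$

Minkowski's and Doob's inequalities give $b\le Ta+\sqrt{8kT}+o(1)$. Hence

$$a^2/2\le k+(2\sqrt k+o(1))a+o(1).$$

It follows that $\limsup a\le5\sqrt k$ and $\limsup b\le7\sqrt{kT}$. The remaining claims follow from the triangle inequality, the PL condition, the first display, and (4). □

For a smooth positive probability density $\rho$, define

$$I(\rho)=\int|\nabla(\log\rho+f)|^2\rho .$$

This does not require $e^{-f}$ to be integrable.

**Lemma 2. (Entropy bound):** Let $T>0$, and let $\rho_t$ be the density of $x_t+\sqrt T\xi$, where $\xi\sim N(0,I_k)$ is independent of the process. Then $\langle I(\rho_t)\rangle\le64kT$.

*Proof.* Let $\varphi$ be the density of $\sqrt T\xi$, so that $\rho_t(y)=\mathbb E\varphi(y-x_t)$. By Itô's formula, for almost every $t$,

$$\partial_t\rho_t=\operatorname{div}\big(\rho_t\nabla(\log\rho_t+f)+j_t\big),\qquad j_t(y)=\mathbb E\big[(G_t-\nabla f(y))\varphi(y-x_t)\big].$$

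By Cauchy–Schwarz,

$$\int|j_t|^2/\rho_t\le\mathbb E|G_t-\nabla f(x_t+\sqrt T\xi)|^2 .$$

By Lemma 1, the long-run average of the right side is at most $(7\sqrt{kT}+\sqrt{kT})^2=64kT$.

The free energy $\mathcal E_t=\int\rho_t(\log\rho_t+f)$ satisfies

$$\frac{d\mathcal E_t}{dt}=-I(\rho_t)-\int j_t\cdot\nabla(\log\rho_t+f)\le-\frac12I(\rho_t)+\frac12\int\frac{|j_t|^2}{\rho_t}.$$

Three facts, each locally uniform in $t$, justify the differentiation and the integration by parts. The function $|\log\rho_t|$ grows at most quadratically, by Jensen's inequality. We have $\int|\nabla\rho_t|^2/\rho_t\le k/T$. Finally, $\rho_t$, $j_t$, and the derivatives used above are integrable against every polynomial.

Gaussians maximize entropy at a given second moment, and $f\ge0$. Lemma 1 therefore gives $\mathcal E_t\ge-O(\log t)$. Integrate the last display and divide by $t$. □

## Appendix II: Proofs of Theorem 1 and Proposition 1

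A density with small $I(\rho)$ is locally close to a multiple of $e^{-f}$. The PL condition joins each high point to a much lower one by a short path, so such a density has little mass at high points.

**Lemma 3. (Mass at high levels):** Let $m\ge1000$ and $F=4k\log m+k\kappa/(2m)$. Every smooth positive probability density $\rho$ satisfies

$$\rho\big(f>F,\ |\nabla f|\le m\sqrt k\big)\le\frac{1+m^{3k}\sqrt{I(\rho)}}m .$$

*Proof.* Tile $\mathbb R^k$ by closed lattice cubes of side $a=1/(3m)$. In each cube $Q_0$ that meets the set in question, choose a point $x$ of that set. Follow the unit-speed steepest-descent curve from $x$ until $f$ has dropped by $4k\log m$. Along this curve $f\ge k\kappa/(2m)$, so $|\nabla f|\ge\sqrt{k/m}$. Its length is therefore at most

$$4\sqrt{km}\log m\le m\sqrt k .$$

On every cube that meets the curve, $|\nabla f|\le3m\sqrt k$, so $f$ oscillates by at most $k$. These cubes are connected through common faces, because the cubes containing any one point are. Choose among them a chain of distinct face-adjacent cubes $Q_0,\dots,Q_N$, the last of which contains the end of the curve.

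Put $U=\rho e^f$. For face-adjacent cubes $Q,Q'$, integration along segments gives

$$\Big|\int_QU-\int_{Q'}U\Big|\le a\int_{Q\cup Q'}|\nabla U| .$$

Sum this along the chain. We have $f\ge f(x)-k$ on $Q_0$, $f\le f(x)+k$ on every $Q_i$, and $f\le f(x)+k-4k\log m$ on $Q_N$. Hence

$$\rho(Q_0)\le e^{2k}\Big(m^{-4k}\rho(Q_N)+\frac1m\sum_i\int_{Q_i}|\nabla(\log\rho+f)|\,\rho\Big).\tag{6}$$

All starting cubes whose chains use a given cube lie in one ball of radius $2m\sqrt k$. That ball has volume at most $(2\pi e)^{k/2}(2m)^k$, so there are at most $(25m^2)^k$ of them. Sum (6) over $Q_0$, and use $25e^2\le m$ and Cauchy–Schwarz. □

*Proof of Theorem 1.* We may assume $T>0$, since a zero delay obeys every positive bound. Put

$$m=\min\{\kappa,\tfrac12T^{-1/(6k)}\},\qquad\text{so that}\qquad\kappa/m\le1+2\kappa T^{1/(6k)}.$$

If $m<1000$, the bound $\langle f\rangle\le50k\kappa$ proves the theorem. Assume $m\ge1000$.

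Lemma 2 gives $m^{3k}\langle I(\rho_t)\rangle^{1/2}\le8^{1-k}\sqrt k\le1$. Lemma 1 gives $\langle\int|\nabla f|^2\rho_t\rangle\le121k$. By Lemma 3 and Markov's inequality,

$$\langle\rho_t(f>F)\rangle\le2/m+121/m^2\le3/m.\tag{7}$$

Let $\zeta(s)=\min\{1,(s/F-1)_+\}$. Integration by parts gives

$$\int\zeta(f)|\nabla f|^2\rho_t=\int\zeta(f)\nabla f\cdot\nabla(\log\rho_t+f)\,\rho_t+\int\big(\zeta(f)\operatorname{tr}\nabla^2f+\zeta'(f)|\nabla f|^2\big)\rho_t .$$

Smoothness implies $|\nabla f|^2\le2f$, so the last integral is at most $(k+4)\rho_t(f>F)$. By Young's inequality, the left side is thus at most $I(\rho_t)+2(k+4)\rho_t(f>F)$. Since $f\le2F+\frac\kappa2\zeta(f)|\nabla f|^2$, we obtain

$$\int f\rho_t\le2F+\tfrac\kappa2I(\rho_t)+5k\kappa\,\rho_t(f>F).$$

Smoothness also gives $\mathbb Ef(x_t)\le\int f\rho_t+kT/2$. With (7) and Lemma 2,

$$\langle f\rangle\le8k\log m+16k\kappa/m+33k\kappa T .$$

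Remark IV.1 converts this into the stated bound. □

*Proof of Proposition 1.* Place the minimizer at the origin. Strong convexity gives $f+|x|^2/(2\kappa)\le x\cdot\nabla f$. Also,

$$\int x\cdot\nabla f\,\rho_t=k+\int x\cdot\nabla(\log\rho_t+f)\,\rho_t\le k+\int\frac{|x|^2}{2\kappa}\rho_t+\frac\kappa2I(\rho_t).$$

Hence $\int f\rho_t\le k+\kappa I(\rho_t)/2$, and we conclude with Lemma 2 as above. □

## Appendix III: Properties of the Worst-Case Function

In Appendices III–V, $f$ is given by (5), the delay is regular, and the history is zero. The constant $K$ is fixed in Lemma 4, and $T_0,\alpha_0$ are then taken sufficiently small. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, with $2\le p<\infty$.

We have $0\le V\le80\ell$, $|V'|\le40\sqrt\ell$, and $|V''|\le40$. The gate vanishes for $|v|^2\le n/A^2$ and equals one for $|v|^2\ge n/A$. Its gradient is a nonnegative multiple of $v$, and

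$$0\le V\,v\cdot\nabla\Gamma\le320\ell/\log A\le n/4.\tag{8}$$

**Lemma 4. (Smoothness and PL constants):** For large $K$, the function $f$ is $A^3$-smooth and has PL constant $\alpha/(6A^3)$.

*Proof.* Differentiation gives

$$|\nabla\Gamma|\le\frac{4A}{\sqrt n\log A},\qquad\|\nabla^2\Gamma\|\le\frac{CA^2}{n\log A}.$$

Since $n\log A=K\ell$, the Hessian of $\Gamma V$ has norm at most $CA^2$, with $C$ independent of $K$. The other terms of (5) have Hessians bounded by an absolute constant. As $A\ge e^K$, the first claim follows.

Clearly $f\ge0=f(0)$. By (8), $|\nabla_vf|\ge|v|$. Strong convexity of $u$ in $y$ gives $u\le(\partial_yf)^2$. Wherever $\Gamma>0$, we have $\ell\le nA/K\le A^3|v|^2/K$. Hence both $\Gamma V$ and $(\Gamma V')^2$ are at most $A^3|v|^2$.

From $\alpha r=\partial_wf-\Gamma V'$ we get $(\alpha r)^2\le2A^3|\nabla f|^2$. Adding the four terms of (5),

$$f\le\big(A^3/\alpha+\tfrac32+A^3\big)|\nabla f|^2\le(3A^3/\alpha)|\nabla f|^2.\qquad\square$$

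**Lemma 5. (Moments):** Uniformly in $t$,

$$\|y_t\|_p\le C_p,\qquad\|\alpha r_t\|_p\le C_p\sqrt\ell,\qquad\|e_t\|_p\le C_pT^{1/3}.$$

In particular, $\mathbb E\big[|e_t|^2\mathbb 1_{\{|e_t|>1\}}\big]\le CT^{30}$.

*Proof.* Suppose that $X\in\mathbb R^j$ has zero history and

$$dX_t=-(aX_{t-\tau(t)}+B_t)\,dt+b\,dW_t,\qquad0<a,b\le2,\quad\|B_t\|_p\le B .$$

Let $M$ be the supremum of $\|X_t\|_p$ over a bounded interval. Then $\|X_t-X_{t-\tau(t)}\|_p\le T(aM+B)+C_p\sqrt{jT}$. Variation of constants for the drift $-aX_t$ gives

$$M\le C_p\sqrt{j/a}+B/a+T(aM+B)+C_p\sqrt{jT}.$$

For $T\le1/4$, this yields $aM\le C_p(\sqrt j+B)$.

This applies to $y$ with $a=1$ and $B=C$. It applies to $r$ with $a=\alpha(1+\delta^2)$ and $B=C\sqrt\ell$. By (8), it applies to $v$ with $a=1$ and $B=A\sqrt n/4$. Consequently $\|\nabla f(x_t)\|_p\le C_pA\sqrt\ell$, and

$$\|e_t\|_p\le A^3\|x_t-x_{t-\tau(t)}\|_p\le C_pA^4\sqrt{\ell T}\le C_pT^{1/3}.$$

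The last claim follows with $p=90$. □

## Appendix IV: The Speed of the Motor

The phase $\omega_t=\epsilon z_t$ moves slowly, so $z$ feels a force averaged over the fluctuations of $y$. We expand this force in the delay. The first-order term does no work over a period, but the second-order term does.

**Notation.** A prime or $D$ denotes $\partial_y$, a dot denotes $\partial_\omega$, and $g=u'$. Let $\mathcal P$ be the class of smooth functions of $(\omega,y)$ that are $2\pi$-periodic in $\omega$ and whose derivatives of all orders grow at most polynomially in $y$. Members may depend on $\Delta,h$, provided these bounds are uniform. For $a\in\mathcal P$, write $a_t=a(\omega_t,y_t)$.

In this appendix, $O(s)$ denotes a random variable whose $L^p$ norms are at most $C_ps$, uniformly in time and in the parameters. Constants may depend on the bounds for the test functions involved. By Lemma 5, $a_t=O(1)$, and $a_{t+s}-a_t=O(\sqrt T)$ for $|s|\le T$.

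Define the operators

$$\mathcal L=D^2-gD,\qquad Q=D^3-2gD^2+g^2D,$$

$$\mathcal K_0=D-g,\qquad\mathcal K_1=-\Delta\,g\mathcal L+\frac h2Q,$$

$$\mathcal K_2=-\frac{\Delta(\Delta+h)}2g\mathcal L^2+\frac{\Delta^2}2g^2\mathcal LD-\Big(\frac{\Delta h}2+\frac{h^2}6\Big)gQD+\frac{h^2}6QD^2 .$$

If $h>0$, then in the next definition and in Lemmas 6 and 7, times range over $h\mathbb Z$, and $\int_t^{t'}Z_s\,ds$ means $h\sum_{t\le s<t'}Z_s$. Call a process $Z$ *negligible* if

$$\Big\|\int_t^{t+H}Z_s\,ds\Big\|_2\le C\big(\sqrt H+T^{5/2}H\big)\qquad\text{for all }t,H\ge1 .$$

Write $Z\approx Z'$ if $Z-Z'$ is negligible, and $Z\sim Z'$ if $T(Z-Z')$ is negligible. The following processes are negligible:

1. Any process that is $O(T^{5/2})$.
2. Any difference $Z_{t+s}-Z_t$ with $Z=O(1)$ and $|s|\le T$, by telescoping.
3. Any $\mathcal F_{t+1}$-measurable $Z_t=O(1)$ with $\mathbb E[Z_t\mid\mathcal F_{t-1}]=0$, since its values at times at least $2$ apart are orthogonal.

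**Lemma 6. (Second-order balance):** For every $b\in\mathcal P$, we have $(\mathcal K_0+\mathcal K_1+\mathcal K_2)b\approx0$.

*Proof.* Let $B_t=D^2-g_{t-\Delta}D$, an operator whose coefficients are constant in $y$. Put $\mathcal B_t=B_t+\frac h2B_t^2+\frac{h^2}6B_t^3$. For $a\in\mathcal P$,

$$a_{t'}-a_t=\int_t^{t'}(\mathcal B_sa)_s\,ds+M_{t'}-M_t+O\big(T^3(t'-t)\big),\tag{9}$$

where $M$ is a martingale with increments $O(\sqrt{t'-t})$.

For $h=0$ this is Itô's formula, since the $\omega$-derivatives carry coefficients $O(\epsilon)=O(T^3)$. For $h>0$, on each step and conditionally on the past, $(\omega,y)$ is a Brownian motion with constant drift. Four applications of Dynkin's formula give

$$\mathbb E[a_{t+h}\mid\mathcal F_t]=a_t+h(\mathcal B_ta)_t+O(hT^3),$$

and summation gives (9).

For $0\le s\le T$, (9) shows that $b_{t+s}$ equals $(b+s\mathcal Lb)_t+O(T^{3/2})$ plus a martingale increment. Thus

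$$a_{t-s}b_t\sim a_tb_{t+s}\sim(ab+s\,a\mathcal Lb)_t.\tag{10}$$

For $0\le s\le\Delta$, expanding $b_{t+s}$ in the same way and then using (10) gives

$$g_{t+s-\Delta}\,a_tb_{t+s}\sim\big(gab+s\,ga\mathcal Lb+(\Delta-s)g\mathcal L(ab)\big)_t.\tag{11}$$

Next, a time shift and (9) give

$$a_{t-\Delta}b_t\approx(ab)_t+\int_0^\Delta a_t\Big(b''_{t+s}-g_{t+s-\Delta}b'_{t+s}+\frac h2(Qb')_t\Big)ds .$$

Insert (10) and (11), and use $\int_0^\Delta s\,ds=\Delta(\Delta-h)/2$. With the right side evaluated at time $t$, the result is

$$\begin{aligned}a_{t-\Delta}b_t\approx{}&ab+\Delta\,a\mathcal Lb+\frac{\Delta(\Delta-h)}2\big(a\mathcal Lb''-ga\mathcal Lb'\big)\\&-\frac{\Delta(\Delta+h)}2g\mathcal L(ab')+\frac{\Delta h}2aQb'.\end{aligned}\tag{12}$$

Finally, apply (9) on $[t,t+H]$ to the primitive $\int_0^yb\in\mathcal P$. This gives

$$0\approx b'_t-g_{t-\Delta}b_t+\frac h2\big(b'''_t-2g_{t-\Delta}b''_t+g^2_{t-\Delta}b'_t\big)+\frac{h^2}6(Qb''-gQb')_t .$$

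In the last term we replaced $g_{t-\Delta}$ by $g_t$, at a cost $O(T^{5/2})$. By (10), the expression multiplied by $h/2$ is

$$\sim Qb+\Delta\big(-2g\mathcal Lb''+g^2\mathcal Lb'\big).$$

Expand $g_{t-\Delta}b_t$ by (12) and collect terms, using $b''-gb'=\mathcal Lb$. □

Let $\Pi a=\int a\nu\,dy$, and let $*$ denote the formal adjoint in $L^2(\nu\,dy)$, so that $D^*=g-D$. Define $\varrho_1,\varrho_2$ by

$$\varrho_1'=\mathcal K_1^*1,\qquad\varrho_2'=\mathcal K_1^*\varrho_1+\mathcal K_2^*1,\qquad\Pi\varrho_1=\Pi\varrho_2=0 .$$

**Lemma 7. (Averaging):** For every $a\in\mathcal P$, we have $a\approx\Pi\big((1+\varrho_1+\varrho_2)a\big)$.

*Proof.* The equation $\mathcal K_0b=a-\Pi a$ is solved by

$$\mathcal Ra=e^u\int_{-\infty}^y(a-\Pi a)e^{-u}=-e^u\int_y^\infty(a-\Pi a)e^{-u}.$$

Since $u=y^2/2$ for $|y|\ge3$, these formulas bound all $\omega$-derivatives of $\mathcal Ra$ polynomially. The equation then bounds the other derivatives, so $\mathcal Ra\in\mathcal P$.

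Define successively

$$b_0=\mathcal Ra,\quad a_1=-\mathcal K_1b_0,\quad b_1=\mathcal Ra_1,\quad a_2=-\mathcal K_1b_1-\mathcal K_2b_0,\quad b_2=\mathcal Ra_2 .$$

Each $T^{-i}\mathcal K_i$ preserves $\mathcal P$, so

$$(\mathcal K_0+\mathcal K_1+\mathcal K_2)(b_0+b_1+b_2)=a-\Pi(a+a_1+a_2)+O(T^3).$$

The left side is negligible by Lemma 6. The identity $\Pi(\varrho'b)=-\Pi(\varrho\,\mathcal K_0b)$ gives $\Pi a_1=\Pi(\varrho_1a)$, and then

$$\Pi a_2=\Pi(\varrho_1a_1)-\Pi(\mathcal K_2b_0)=-\Pi(\varrho_2'b_0)=\Pi(\varrho_2a).\qquad\square$$

**Lemma 8. (Work over one period):** Let $\bar F(\omega)=\Pi\big((1+\varrho_1+\varrho_2)\dot u\big)$. Then $\bar F=O(T)$, and its mean over a period is $-\iota\lambda$. Here $\iota>0$ is an absolute constant and

$$\lambda=\frac{\Delta^2}2+\frac{\Delta h}2+\frac{h^2}6\in\Big[\frac{T^2}6,\frac{T^2}2\Big].$$

*Proof.* Since $\dot u\nu=-\dot\nu$ and $\int\dot\nu\,dy=0$,

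$$\bar F=-\int(\varrho_1+\varrho_2)\dot\nu\,dy=O(T).$$

*First order.* Put $P=g^2/2-g'$, $\beta=\Delta+h/2$, and $\Theta(\omega)=\frac12\Pi(g^2)=-\Pi P$. We have $\mathcal Lg=-P'$ and $Q^*1=D^*g'=P'$. Hence $\mathcal K_1^*1=\beta P'$ and $\varrho_1=\beta(P+\Theta)$. Differentiating $\Theta=\frac12\int\nu'^2/\nu$ gives

$$\dot\Theta=-\int P\dot\nu\,dy.\tag{13}$$

*Second order.* For polynomials in $g,g',g'',\dots$, write $\equiv$ for equality modulo $y$-derivatives of such polynomials. With $X=gg'^2$,

$$g^2g''\equiv-2X,\qquad g^3g'\equiv g'g''\equiv gg'''\equiv g''''\equiv0 .$$

If $a$ and the coefficients of a differential operator $\mathcal K$ are such polynomials, repeated use of the product rule gives $\mathcal K^*a\equiv a\,e^{-u}\mathcal Ke^u$. Direct differentiation yields

$$\begin{aligned}
Pe^{-u}\mathcal K_1e^u&=P\big(-\Delta gg'+\tfrac h2(gg'+g'')\big)\equiv(\Delta-h)X,\\
e^{-u}g\mathcal L^2e^u&=g(g''+gg')'\equiv-X,\\
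e^{-u}g^2\mathcal LDe^u&=g^2(g'+g^2)'\equiv-2X,\\
e^{-u}gQDe^u&=g^3g'+3X+2g^2g''+gg'''\equiv-X,\\
e^{-u}QD^2e^u&=g^3g'+9X+3g^2g''+10g'g''+3gg'''+g''''\equiv3X .
\end{aligned}$$

Therefore

$$\beta\mathcal K_1^*P+\mathcal K_2^*1\equiv\Big(\beta(\Delta-h)-\frac{\Delta^2}2+\Delta h+\frac{2h^2}3\Big)X=\lambda X .$$

Up to a function of $\omega$ alone, it follows that

$$\varrho_2=\beta^2\Theta P+N,\qquad N=\widetilde P+\lambda\int_0^ygg'^2,$$

where $\widetilde P$ is a polynomial in $g,g',\dots$. By (13),

$$\bar F=\beta\dot\Theta+\beta^2\Theta\dot\Theta-\dot q_1\int N\nu_1\,dy-\dot q_2\int N\nu_2\,dy .$$

*The mean.* On $[0,2]$, the function $g$ depends on $\omega$ only through $q_1$. Outside $[1,2]$, it depends on $\omega$ only through $q_2$. Hence $\int N\nu_1$ is a function of $q_1$. Likewise, $\int N\nu_2$ is a function of $q_2$ plus $\lambda E(q_1)$, where

$$E(q_1)=\int_1^2(gg'^2-y)\,dy .$$

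So every term of $\bar F$ except $-\lambda E(q_1)\dot q_2$ is the derivative of a periodic function.

On $[1,2]$, write $g=y+\tilde g$. The function $\tilde g=-(\log(1+q_1\nu_1/\nu_0))'$ has compact support in $(1,2)$ and integral zero. Thus

$$E=\int_1^2\big(\tilde g+2y\tilde g'+2\tilde g\tilde g'+g\tilde g'^2\big)\,dy=\int_1^2g\,\tilde g'^2\,dy .$$

This is zero when $q_1=0$ and positive otherwise. Since $\dot q_2>0$ wherever $q_1\ne0$,

$$\iota:=\frac1{2\pi}\int_0^{2\pi}E(q_1)\dot q_2\,d\omega>0.\qquad\square$$

**Lemma 9. (Steady advance):** Let $J=\epsilon\iota\lambda$, so that $cT^5\le J\le CT^5$. For all real $t\ge2$ and $H\ge T^{-14}$,

$$\Big\|\sup_{0\le s\le H}|z_{t+s}-z_t-Js|\Big\|_2\le C\sqrt T\,JH .$$

*Proof.* Choose $S(\omega)$ with $\dot S=\exp\int_0^\omega(\bar F+\iota\lambda)$. By Lemma 8, $\dot S$ is periodic and equals $1+O(T)$. We have

$$dz_t=-(\epsilon\dot u+\delta\alpha r)_{t-\tau(t)}\,dt+\sqrt2\,dW^z_t.\tag{14}$$

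Apply Itô's formula to $Y_t=S(\omega_t)/\epsilon$. Use $\ddot S=(\bar F+\iota\lambda)\dot S$, Lemma 5, and $\omega_t-\omega_{t-\tau(t)}=O(\epsilon)$. This gives

$$dY_t=\Big(J-\epsilon\big(\dot S(\dot u-\bar F)\big)_{t-\tau(t)}+O(T^6)\Big)dt+\sqrt2\,\dot S(\omega_t)\,dW^z_t .$$

Lemma 7, applied to $\dot S\dot u$, shows that $\dot S(\dot u-\bar F)$ is negligible. When $h>0$, endpoints off the grid contribute only $O(1)$. Increments of $z$ and $Y$ agree up to a factor between $1-CT$ and $1+CT$. Hence, for $s\ge T^{-11}$,

$$\|z_{t+s}-z_t-Js\|_2\le C(\sqrt s+T^{11/2}s)\le CT^{11/2}s.\tag{15}$$

Split $[t,t+H]$ into blocks with lengths in $[T^{-11},2T^{-11}]$. Summing (15) bounds the $L^2$ norm of the largest error at a block endpoint by $CT^{11/2}H$.

It remains to control the motion inside blocks, using (14). The bounded drifts $\epsilon\dot u$ and $J$ contribute at most $CT^{-8}$ in any block. Over the whole window, the remaining drift contributes $O(\delta\sqrt\ell H)$, and the Brownian oscillation is $O(\sqrt H)$. Each of these is $O(T^{11/2}H)$. □

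## Appendix V: Proof of Proposition 2

**Lemma 10. (The gate stays on):** $\langle1-\Gamma(v)\rangle\le CT^{28}$.

*Proof.* Put $s=|v|^2$, $a=n/A$, $j=n/16$, and $\Psi=(1+s/a)^{-j}$. The drift of $v$ is $-\nabla_vf(x_t)+e^v_t$. By Itô's formula, the drift of $\Psi$ is

$$\frac{j\Psi}{a+s}\Big(-2n+2v\cdot\nabla_vf-2v\cdot e^v+\frac{4(j+1)s}{a+s}\Big).$$

By (8) and $2|v||e|\le s+|e|^2$, this is at most

$$\frac{j\Psi}{a+s}(3s-n)+\frac A{16}|e|^2\mathbb 1_{\{|e|>1\}} .$$

The second term has mean at most $CT^{29}$, by Lemma 5. Since $n\le\ell$, the first term is:

- at most $-jA2^{-j}/4\le-T$ for $s\le a$;
- nonpositive for $s\le n/6$;
- at most $3j(6/A)^j=3j\,6^jT^{K/16}\le CT^{29}$ for $s>n/6$.

As $\Psi$ is bounded, averaging in time gives $T\langle\mathbb 1_{\{s\le a\}}\rangle\le CT^{29}$. □

Set

$$R=\frac{\sqrt\ell}{10\alpha},\qquad H=\frac{4R}{\delta J}.$$

For small $\alpha_0$ we have $T^{-14}\le H\le CRT^{-14}$. Given $t$, let $\varsigma$ be the first time $s\ge t$ at which $|r_s|\ge10R$, or $|w_s-w_t|\ge R$, or $s=t+H$.

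**Lemma 11. (The brake holds):** The events $\mathcal S_t=\{|w_\varsigma-w_t|\ge R\}$ satisfy $\langle\mathbb 1_{\mathcal S_t}\rangle\le C(\alpha+T^4)$.

*Proof.* Write $dw=(-V'(w)+F+Z)\,dt+\sqrt2\,dW^w$, where

$$F=-\alpha r+e^w\mathbb 1_{\{|e|\le1\}},\qquad Z=(1-\Gamma)V'+e^w\mathbb 1_{\{|e|>1\}} .$$

On $[t,\varsigma)$ we have $|F|\le2\sqrt\ell$. Lemmas 5 and 10 give $\langle|Z|\rangle\le CT^{27}$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $[0.6,2.6]$, equals one on $[1,2.5]$, and is nonincreasing on $[1,\infty)$. Define a $2\pi\sqrt\ell$-periodic function by

$$\psi(w)=\frac{\zeta(\vartheta)}{1+e^{-18\ell(\vartheta-2)}},\qquad\vartheta=w/\sqrt\ell\in[0,2\pi].$$

On its support, $V'\ge20\sqrt\ell$. Since $\zeta'>0$ only for $\vartheta<1$,

$$\psi'-18\sqrt\ell\,\psi\le Ce^{-18\ell}=CT^{18}.$$

Hence the smooth even function $\Phi(w)=\int_0^{|w|}\psi$ satisfies

$$\Phi''+(F-V')\Phi'\le CT^{18}\qquad\text{whenever }|F|\le2\sqrt\ell .$$

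Also $|\Phi'|\le1$. Since $\psi\ge1/2$ for $\vartheta\in[2,2.5]$, we have $\Phi(w)\ge|w|/30-\sqrt\ell$.

Let $w^\circ$ be a point of $2\pi\sqrt\ell\,\mathbb Z$ nearest to $w_t$. Periodicity of $V$ and Itô's formula on $[t,\varsigma]$ give

$$\mathbb E\,\Phi(w_\varsigma-w^\circ)\le\pi\sqrt\ell+CT^{18}H+\int_t^{t+H}\mathbb E|Z_s|\,ds .$$

For small $\alpha_0$, we have $\Phi(w_\varsigma-w^\circ)\ge R/60$ on $\mathcal S_t$. Apply Markov's inequality and average over $t$. □

*Proof of Proposition 2.* Lemma 4 gives the smoothness and PL constants. For $t\ge2$, define

$$\mathcal M_t=\Big\{\delta\sup_{0\le s\le H}|z_{t+s}-z_t-Js|>R/2\Big\}.$$

Since $\delta JH=4R$, Lemma 9 gives $\mathbb P(\mathcal M_t)\le CT$. With Lemma 11, we may fix $T_0$ and $\alpha_0$ so that $\langle\mathbb 1_{\mathcal M_t\cup\mathcal S_t}\rangle\le1/3$.

Suppose that $|r_t|\le R$ and that neither $\mathcal M_t$ nor $\mathcal S_t$ occurs. Then $|r_s|\le R+R+4.5R<10R$ on $[t,\varsigma]$. Hence $\varsigma=t+H$, and

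$$r_{t+H}\ge-R-R+3.5R>R .$$

It follows that

$$\mathbb P(|r_t|>R)+\mathbb P(|r_{t+H}|>R)\ge1-\mathbb P(\mathcal M_t\cup\mathcal S_t).$$

Averaging gives $\langle\mathbb 1_{\{|r|>R\}}\rangle\ge1/3$. Therefore $\langle f\rangle\ge\alpha R^2/6=\ell/(600\alpha)$. □

## Appendix VI: Proof of Theorem 2

We work with (4) and write $\widehat T\le1/2$ for the prescribed normalized delay bound. Let $k_*=1000K+3$. We give three $1$-smooth functions with PL constant $1/\kappa$. A sum of identical copies on separate coordinates preserves both constants and multiplies $\langle f\rangle$ by the number of copies.

**Step 1: a margin of order $k$.** For $f=|x|^2/2$,

$$\mathbb Ef(x_t)=kt-\int_0^t\mathbb E[x_s\cdot G_s]\,ds .$$

Since $\langle f\rangle<\infty$, the left side is bounded along some sequence of times tending to infinity. Lemma 1 and Cauchy–Schwarz give $k\le5\sqrt k\,\langle2f\rangle^{1/2}$. Thus $\langle f\rangle\ge k/50$.

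**Step 2: a margin of order $k\log\kappa$ when $\widehat T\le1/\kappa$.** By Step 1, we may assume that $\kappa$ is large. In one dimension, put $E_0=\frac18\log\kappa$ and

$$f(x)=\frac{x^2}{2\sqrt\kappa}+E_0\big(1-e^{-x^2/(4E_0)}\big).$$

Then $|f''|\le1$, $f\le x^2/2$, and $f'^2\ge x^2/\kappa\ge2f/\kappa$.

Choose a continuous $a:\mathbb R\to[0,1]$ that equals one for $|x|\le\sqrt{E_0}$ and zero for $|x|\ge2\sqrt{E_0}$. Let $\bar a$ be its mean under the probability density proportional to $e^{-f}$. Since $\int e^{-f}\ge\kappa^{1/8}$, we have $\bar a\le4\sqrt{E_0}\,\kappa^{-1/8}$.

The integral formulas in the proof of Lemma 7, with $f$ in place of $u$, give a solution of $b'-f'b=a-\bar a$ with

$$|b|\le\int_0^\infty e^{-s^2/(2\sqrt\kappa)}\,ds\le2\kappa^{1/4}.$$

Apply Itô's formula to a primitive of $b$. Lemma 1 gives $\mathbb Ex_t^2=O(t)$, so the boundary term vanishes in the time average. For large $\kappa$,

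$$\langle a\rangle\le\bar a+2\kappa^{1/4}\langle|e|\rangle\le\bar a+14\kappa^{-1/4}\le1/2 .$$

Since $f\ge(1-a)E_0/5$, we get $\langle f\rangle\ge E_0/10$. Take $k$ copies.

**Step 3: a margin of order $k\kappa\widehat T^{24K/k}$.** We may assume $\widehat T>0$. Decrease $T_0$ so that $\log(1/T_0)\ge1000K$, and set

$$T_1=\min\{\widehat T,T_0\},\qquad n=\min\{k-3,\lfloor\log(1/T_1)\rfloor\},\qquad T=T_1^{1/(1-3K/n)} .$$

Then $T_1^2\le T\le T_1$, $1000K\le n\le\ell$, and $A^3T=T_1$. Define

$$L_0=\widehat T/T\in[A^3,A^3/T_0],\qquad\alpha=6A^3L_0/\kappa .$$

Suppose first that $\alpha\le\alpha_0$. Apply Proposition 2 to the prescribed delay, with time rescaled so that its bound is $T$. The function $f(\cdot/\sqrt{L_0})$ is $1$-smooth with PL constant $1/\kappa$. The process $\sqrt{L_0}\,x_{t/L_0}$ solves (4) for this function with the prescribed delay, and it has the same margin.

Take $\lfloor k/(n+3)\rfloor$ copies, and use the quadratic of Step 1 on the remaining coordinates. Since $\ell\ge n$, the margin is at least $ck/\alpha$. If $\alpha>\alpha_0$, Step 1 gives the same bound.

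Now $1/\alpha\ge c\kappa A^{-6}$ and $A\le T_1^{-2K/n}$. If $n=k-3$, then $A\le C\widehat T^{-4K/k}$. Otherwise $n\ge\frac12\log(1/T_1)$, and $A\le e^{4K}$. In both cases the margin is at least $ck\kappa\widehat T^{24K/k}$.

**Conclusion.** If $\widehat T>1/\kappa$, then $24K/k\le1/2$ gives $\kappa\widehat T^{24K/k}\ge\sqrt\kappa\ge\log\kappa$, so Step 2 is not needed. In all cases, one of the three functions satisfies

$$\langle f\rangle\ge ck\big(1+\log\kappa+\kappa\widehat T^{24K/k}\big).$$

Remark IV.1 converts this into the statement of Theorem 2. □
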